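\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FF}{\texttt{Fast-FedPG}}
\newcommand{\bt}[1]{\bar\theta^{(#1)}}
\title{Exponential Slowdowns in Federated and Multi-Task\\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents whose Markov Decision Processes (MDPs) have the same dynamics and different rewards. For this setting, Zhu, Heath and Mitra proposed the bias-corrected policy gradient method \FF{} and derived a linear speedup from a gradient-domination condition on the average MDP. We ask whether collaboration still helps if we know instead that every agent's own task is easy. It can hurt exponentially. We construct two tabular tasks of horizon $O(n)$ with nearly equal rewards and the same optimal policy. Either agent, running softmax policy gradient alone on $B$ trajectories, has error $\tilde O(\mathrm{poly}(n)/B)$ on the global objective. Together they need more than $n^{n/2}$ trajectories to reach an inverse-polynomial error with \FF{}, for every local step-size and every number of local steps. The exponent is optimal up to a constant factor. Two effects are responsible: (i) averaging easy tasks can produce a hard one, and (ii) the bias correction can cost $e^{\Omega(\eta H)}$ rounds when each round has $H$ steps of size $\eta$, even for identical agents.
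\end{abstract}

\section{Introduction}
The case for federated reinforcement learning (FRL) is that agents who share information should each need fewer samples than they would on their own. Zhu, Heath and Mitra~\cite{zhu} made this case for agents with different objectives. They observed that, under common dynamics, the average of the agents' objectives is the objective of a single \emph{average MDP}. Assuming gradient domination for that MDP, they obtained the rate $\tilde O(1/(NHT))$ for their algorithm \FF{}, with $N$ agents, $T$ rounds and $H$ local steps per round. This assumption concerns an MDP that no agent interacts with, and the result needs a local step-size of order $1/H$. One would like to weaken both requirements. At the least, one would hope that agents who want the same policy, and who can each find it quickly, can also find it quickly together. \emph{We show that they may need exponentially more samples together than alone.}

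\textbf{Our model.} We keep the setting, the sampled gradients and the algorithm of~\cite{zhu}. Policies are tabular softmax policies on two actions, initialized uniformly. In our examples all agents have the same optimal policy, and every state with a decision to make has at least inverse-polynomial initial probability. Conflicting goals, approximation error and unreachable states are therefore ruled out as explanations. Our \textbf{contributions} are the following.

$\bullet$ \textbf{Averaging can destroy fast rates.} For every $N\ge2$, we give $N$ nearly identical tasks of horizon $O(n)$, each of which is learned at the rate $\tilde O(\mathrm{poly}(n)/B)$ from $B$ trajectories. With small steps, the federation keeps a constant error for $n^{n/2}$ rounds (Theorem~\ref{thm:avg}).

$\bullet$ \textbf{De-biasing can destroy fast rates.} For two identical agents on a three-state MDP, \FF{} with local step-size $\eta$ needs $e^{\Omega(\eta H)}$ rounds, whereas plain model averaging succeeds in one round (Theorem~\ref{thm:debias}). The step-size restriction of~\cite{zhu} is thus necessary up to a logarithm.

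$\bullet$ \textbf{A tight separation for every tuning.} On a single two-agent instance, no choice of $\eta$ and $H$ brings the sample complexity of \FF{} below $n^{n/2}$, although each agent alone needs polynomially many samples (Theorem~\ref{thm:all}). An upper bound of $n^{O(n)}$, which uses no gradient domination, shows that the order of the exponent is right (Theorem~\ref{thm:upper}).

\textbf{Discussion of Related Work.} Gradient domination is known to fail for the average objective when the agents' dynamics differ~\cite{zeng,labbi}. Here the dynamics are shared, so the average objective is that of an ordinary MDP. The closest lower bound is due to Li, Wei, Chi and Chen~\cite{li}, who show that softmax policy gradient with exact gradients and three actions can take $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. The existence of slow MDPs is therefore not new. However, giving such an MDP to every agent makes each of them slow, and says nothing about the effect of collaborating. We borrow from~\cite{li} the plan of a chain whose states wait for one another, started by many copies of one slow state; see also~\cite{du}. Our main change of variables is an instance of the correspondence between reparameterized gradient flow and mirror descent~\cite{amid}. That such methods are slow to forget old gradients was exploited for games in~\cite{cai}.

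The correction in \FF{} descends from~\cite{scaffold,fedlin}. For strongly convex problems, gradient noise is known to leave a higher-order bias in such a method~\cite{mangold}; for policy optimization we find an exponential effect. In supervised learning, pooling tasks that share an optimal classifier can be statistically suboptimal~\cite{hanneke}. The obstruction in our Theorem~\ref{thm:avg} is of a different kind, since it persists with exact gradients. To our knowledge, no superpolynomial separation between federated policy gradient and learning alone was known for tasks with common dynamics and a common optimal policy.

\section{Problem Formulation}
We first fix the class of MDPs and the algorithms, and then state the question.

\noindent\textbf{RL setting.} Agent $i\in[N]$ has the MDP $\mathcal M_i=(\mathcal S,\{0,1\},R_i,\mathcal P,\gamma)$ and the common initial distribution $\rho$. As in~\cite{zhu}, we read $R_i\in[0,1]$ as a cost. Let $J_i$ be the expected discounted cost and let $J=\frac1N\sum_iJ_i$. By linearity, $J$ is the expected discounted cost of the average MDP, whose cost function is $\bar R=\frac1N\sum_iR_i$. Every method will be judged by the \emph{global} error $\cE=J-J^*$, where $J^*$ is the minimum of $J$ over policies.

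All instances in this paper have the following form. There is a cost-free absorbing state $\bot$, the transition graph on the other states is acyclic, and every trajectory from every state has discounted cost at most $1$. A state is \emph{passive} if its two actions have the same transitions and, for each agent, the same cost. Otherwise it is \emph{active}. We write $S=|\mathcal S|$, and call the largest number $d$ of active states on a trajectory the \emph{depth}.

\noindent\textbf{Policy gradient methods.} Action $1$ is played at $s$ with probability $p_s=1/(1+e^{-\theta_s})$. This is the softmax policy written in terms of the difference of its two logits; using both logits amounts to doubling the step-size. The parameters of passive states affect nothing, and we ignore them. Put $w(\theta_s)=p_s(1-p_s)$. Let $D_s\in[\rho(s),1]$ be the expected discounted number of visits to $s$, and let $V$ and $Q$ be the value functions of the current policy. The policy gradient theorem gives
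\begin{equation}\label{eq:force}
\frac{\partial J}{\partial\theta_s}=-w(\theta_s)F_s,\qquad F_s=D_sG_s,\qquad G_s=Q(s,0)-Q(s,1).
\end{equation}
We call $F_s$ the \emph{force} at $s$. It is the average of the forces $F_{i,s}$ in the agents' MDPs. Each $J_i$ is affine in every $p_s$ and takes values in $[0,1]$, and $F_{i,s}=-\partial J_i/\partial p_s$. Hence $|F_{i,s}|\le1$, and $F_{i,s}$ is $S$-Lipschitz in $\theta$ for the maximum norm.

We take roll-outs long enough to reach $\bot$, so there is no truncation error. The one-trajectory estimator of~\cite{zhu} then has coordinates
\[
\hat\nabla_sJ_i(\theta)=(\text{discounted cost of the trajectory})\cdot\mathbf 1\{s\text{ is visited}\}\cdot(a_s-p_s),
\]
where $a_s$ is the action played at $s$. It is unbiased, and
\begin{equation}\label{eq:moments}
|\hat\nabla_sJ_i|\le1,\qquad \E\big[(\hat\nabla_sJ_i)^2\big]\le w(\theta_s),\qquad \E|\hat\nabla_sJ_i|\le2w(\theta_s)\le2e^{\theta_s}.
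\end{equation}

\FF{} starts from $\bt0=0$. In round $t$, each agent draws one \emph{anchor} gradient $\hat\nabla J_i(\bt t)$ and receives the average $\hat\nabla J(\bt t)$ of the anchors. Starting from $\theta_{i,0}=\bt t$, it takes $H$ steps with fresh trajectories, after which the server aggregates:
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{i,\ell+1}&=\theta_{i,\ell}-\eta\big(\hat\nabla J_i(\theta_{i,\ell})-\hat\nabla J_i(\bt t)+\hat\nabla J(\bt t)\big),\\
\bt{t+1}&=\bt t+\frac{\alpha_g}N\sum_{i=1}^N\big(\theta_{i,H}-\bt t\big).
\end{aligned}
\end{equation}
Here $\alpha_g\in(0,1]$, and we write $\alpha=\alpha_g\eta H$. The theorems of~\cite{zhu} take $\alpha_g=1$, and their step-size condition implies $\eta H\le1$.

An agent that \emph{learns alone} takes $B$ steps $\theta\leftarrow\theta-\eta\hat\nabla J_i(\theta)$ from $0$. This is~\eqref{eq:alg} with $N=H=\alpha_g=1$. \emph{One-shot averaging} returns the mean of the parameters that the agents learn alone. It is one round of~\eqref{eq:alg} with $H=B$, $\alpha_g=1$ and the correction removed.

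\noindent\textbf{Goal.} The fast rate in~\cite{zhu} assumes $\mu(J(\theta)-J^*)\le\|\nabla J(\theta)\|^2$ for all $\theta$. This condition needs a substitute, because in its global form it holds only for constant $J$. Indeed, a bounded $L$-smooth function satisfies $\|\nabla J\|^2\le2L(\sup J-J)$, and letting $J(\theta)\to\sup J$ gives $\sup J=J^*$. A natural substitute is to assume the desired conclusion for $N=1$, namely that each agent alone converges at the rate $\tilde O(1/B)$. We ask how much of this rate survives federation.

\noindent\textbf{Desiderata.} A convincing negative answer should (i) use agents that agree on the optimal policy, so that learning alone solves the global problem; (ii) apply to the sampled algorithm; and (iii) hold however $\eta$ and $H$ are tuned. The next section gives instances with these properties.

\section{Hard Instances}
Throughout, $n$ is a sufficiently large integer, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Initial probability that is not assigned below is placed on $\bot$.

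\textbf{The chain instance.} Set
\[
\gamma=1-\frac1n,\quad \delta=n^{-4},\quad m=\frac1{8n},\quad M=n^{13},\quad g_k=\frac{\gamma^k}8(1-4\delta k),\quad b_k=(1-\gamma+\delta)g_k.
\]
Choose numbers $\chi_1,\dots,\chi_N$ with sum zero and $1\le|\chi_i|\le2$; this is possible for every $N\ge2$. Agent $i$ has the costs
\[
g_{i,k}=g_k-\chi_i\delta k\gamma^k,\qquad b_{i,k}=b_k+4\chi_in^{-3},
\]
whose averages are $g_k$ and $b_k$. The states are as follows, for $1\le k\le n$. Action $1$ is always free.
\begin{center}
\begin{tabular}{lllll}
\hline
State & $\rho$ & Action $0$ leads to & Cost of action $0$ & Action $1$ leads to\\
\hline
each of $M$ timers & $1/(16M)$ & $\bot$ & $1/2$ & $\bot$\\
hub $x_0$ (passive) & $0$ & a uniform timer & $0$ & a uniform timer\\
gate $x_k$ & $1/M$ & $\bot$ & $g_{i,k}$ & $x_{k-1}$\\
valve $y_k$ & $m$ & $x_k$ & $b_{i,k}$ & $x_{k-1}$\\
\hline
\end{tabular}
\end{center}
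We have $g_k,g_{i,k}\in[1/25,1/4]$, $b_{i,k}=\Theta(1/n)$, $S\le2M$ and $d=n+2$. Moreover, $|R_i-\bar R|\le\bar R/n$ entrywise. For every agent, action $1$ is the unique optimal action at every active state.

In the average MDP, gate $x_k$ slightly prefers action $0$ until $x_{k-1}$ has been learned. During this period valve $y_k$ also prefers action $0$, so it sends heavy traffic through $x_k$ and reinforces the mistake. Once $x_{k-1}$ is learned, the valve switches and the traffic disappears. The gate must then undo, with very few visits, what it learned from many. This multiplies the waiting time by at least $n$ at each stage.

No individual agent faces both halves of this mechanism. Once the timers are learned, the gates of an agent with $\chi_i<0$ prefer action $1$. For an agent with $\chi_i>0$ the valves do, and they then supply the gates with steady traffic.

\textbf{The two-step instance.} There are two identical agents, $\gamma\in[1/2,1)$, and two active states with $\rho(s_1)=\rho(s_2)=1/4$. At $s_1$, action $0$ costs $g=1/100$ and leads to $\bot$, while action $1$ is free and leads to $s_2$. At $s_2$, action $0$ costs $1$, action $1$ is free, and both lead to $\bot$.

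The gradient of a softmax policy fades as its logits grow, but the correction in~\eqref{eq:alg} stays constant for a whole round. On this instance it can move the server's logit at $s_1$ a distance of order $\eta H$ in the wrong direction.

\textbf{The combined instance.} Take $N=2$ and $\gamma=1-1/n$, and place three components side by side, sharing only $\bot$:
\begin{itemize}
\item the chain instance, with its costs multiplied by $n^{-43}$;
\item the two-step instance, with its costs multiplied by $n^{-4}$;
\item a state $s_3$ with $\rho(s_3)=1/8$, at which actions $0$ and $1$ cost $1$ and $1/2$ and lead to $\bot$.
\end{itemize}
States other than $\bot$ keep their initial probabilities, which sum to less than $1$. Action $1$ remains optimal everywhere for both agents. The third component uses the known tendency of sampled policy gradient methods to commit prematurely to an action~\cite{chung}.

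\section{Main Results}
\subsection{A key structural result}
We need to follow a noisy algorithm for an exponentially long time, which a direct comparison with the gradient flow cannot do. We instead track two functions of a logit $u$:
\[
Z(u)=2u+2\sinh u,\qquad \Psi(u)=u+1-e^{-u}.
\]
They satisfy $Z'w=1$ and $\Psi'w=1-p$. By~\eqref{eq:force}, along the gradient flow they are the integrals of $F_s$ and of $(1-p_s)F_s$. For $\xi\in(0,1/8]$, call a right-continuous step function $\theta(\tau)$ a \emph{$\xi$-path} of an MDP on $[0,\tau_*]$ if, for all active $s$ and all $\tau\le\tau_*$,
\begin{equation}\label{eq:path}
\Big|Z(\theta_s(\tau))-\int_0^\tau F_s\Big|\le\xi(1+\tau),\qquad
\Big|\Psi(\theta_s(\tau))-\int_0^\tau(1-p_s)F_s\Big|\le\xi(1+\tau).
\end{equation}
The integrands are evaluated along the path itself.

\begin{proposition}\label{prop:path}
There is a universal $c_0>0$ with the following property. If $\eta H\le c_0\xi/S$, then $\theta(\tau)=\bt{\lfloor\tau/\alpha\rfloor}$ is a $\xi$-path of the average MDP on $[0,\tau_*]$, except with probability at most
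\[
4S\big(1+\log_2(1+\tau_*)\big)\exp\Big(-\frac{c_0\xi^2}{\eta H}\Big).
\]
\end{proposition}
\begin{proof}
We use Freedman's inequality~\cite{freedman}: if a martingale starts at $0$, has increments of absolute value at most $b$, and has conditional variances summing to at most $v$, then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Write $\beta=\eta H\ge\alpha$. Let $\E_t$ denote expectation given everything that precedes the anchors of round $t$.

\textbf{Step 1.} Fix an active state $s$ and put $w_t=w(\bt t_s)$. The corrections in~\eqref{eq:alg} sum to zero over the agents, so
\[
X_t:=\bt{t+1}_s-\bt t_s=-\frac{\alpha}{NH}\sum_{i,\ell}\hat\nabla_sJ_i(\theta_{i,\ell}).
\]
By~\eqref{eq:moments}, $\|\theta_{i,\ell}-\bt t\|_\infty\le3\beta$. Since $|(\log w)'|\le1$ and the forces are $S$-Lipschitz, the tower property and Jensen's inequality give
\[
|X_t|\le\alpha,\qquad \E_tX_t=\alpha w_t\big(F_s(\bt t)+O(S\beta)\big),\qquad \E_tX_t^2=O(\alpha^2w_t).
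\]

\textbf{Step 2.} Let $\Phi\in\{Z,\Psi\}$ and $Y_t=\Phi(\bt{t+1}_s)-\Phi(\bt t_s)$. Both $|\Phi'|$ and $|\Phi''|$ are at most $1/w$. Taylor's formula therefore gives
\[
\E_tY_t=\alpha\,\Phi'(\bt t_s)\,w_tF_s(\bt t)+O(\alpha S\beta),\qquad |Y_t|=O(\alpha/w_t),\qquad \E_tY_t^2=O(\alpha^2/w_t).
\]
Consider the martingales $\sum_{j<t}(Y_j-\E_jY_j)$, one for each pair $(s,\Phi)$. Let $\nu$ be the first $t$ at which one of them exceeds $\xi(1+\alpha t)/2$ in absolute value. For $\tau<\alpha\nu$, both errors in~\eqref{eq:path} are at most $\xi(1+\tau)/2+O(S\beta)\tau+\alpha$. This is at most $\xi(1+\tau)$ if $c_0$ is small. It remains to bound the probability that $\alpha\nu\le\tau_*$.

\textbf{Step 3.} We have $1/w(u)=2+2\cosh u\le4+|Z(u)|$. Hence~\eqref{eq:path} and $|F_s|\le1$ imply $1/w_t\le5(1+\alpha t)$ for $t<\nu$. Fix $U\in\{2,4,8,\dots\}$. Stop the martingales at $\nu$ or at the last $t$ with $1+\alpha t<U$, whichever is earlier. Freedman's inequality then applies with $b=O(\alpha U)$ and $v=O(\alpha U^2)$. If $U/2\le1+\alpha\nu<U$, one of the at most $2S$ stopped martingales reaches $\xi U/4$ in absolute value. This has probability at most $4S\exp(-\Omega(\xi^2/\alpha))$. Summing over $U\le2(1+\tau_*)$ completes the proof.
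\end{proof}

\subsection{Lower bounds and their tightness}
Our first result concerns small steps, which is the regime analyzed in~\cite{zhu}.

\begin{theorem}[\textbf{Slowdown from averaging}]\label{thm:avg}
For every $N\ge2$, the chain instance has the following properties.
\begin{enumerate}
\item[(i)] For every $B\ge1$, any agent that learns alone for $B$ steps with $\eta=n^{-37}/\log(3B)$ has expected global error at most $n^{128}\log(3B)/B$.
\item[(ii)] If $\eta H\le n^{-37}$, then with probability $1-e^{-\Omega(n)}$, \FF{} satisfies $\cE(\bt t)\ge1/400$ for all $t\le n^{n/2}/\alpha$.
\end{enumerate}
\end{theorem}

Multiplying all costs by $\lambda$ has the same effect on the iterates as multiplying $\eta$ by $\lambda$. With $\lambda=n^{-37}$, part (ii) covers every $\eta H\le1$ at the error level $n^{-37}/400$. One might hope to escape by taking long rounds, so that each agent makes progress on its own easy task. The correction term prevents this.

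\begin{theorem}[\textbf{Slowdown from de-biasing}]\label{thm:debias}
There are universal constants $c,C>0$ such that the following holds on the two-step instance whenever $\eta\le c/\log(3H)$ and $\eta H\ge C$.
\begin{enumerate}
\item[(i)] Learning alone for $H$ steps has expected error $O(1/(\eta H))$, and so does one-shot averaging.
\item[(ii)] With probability at least $1/256$, \FF{} with $\alpha_g=1$ satisfies $\cE(\bt t)\ge1/800$ for all $1\le t\le e^{\eta H/5000}$.
\end{enumerate}
\end{theorem}

Together, the two effects give our main result.

\begin{theorem}[\textbf{No tuning helps}]\label{thm:all}
The combined instance has two agents, $O(n^{13})$ states, a common optimal policy, and costs with $|R_i-\bar R|\le\bar R/n$. On this instance:
\begin{enumerate}
\item[(i)] For every $B\ge1$, either agent learning alone for $B$ steps with $\eta=n^{-37}/\log(3B)$ has expected global error at most $n^{128}\log(3B)/B$. The same holds for one-shot averaging.
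\item[(ii)] For every $\eta>0$ and all $H,T\ge1$ with $HT\le n^{n/2}$, \FF{} with $\alpha_g=1$ satisfies
\[
\E\big[J(\bt T)-J^*\big]\ge n^{-44}.
\]
\end{enumerate}
\end{theorem}

The last theorem limits how large such a slowdown can be. It does not require the agents to agree.

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Consider an instance of depth $d$. Suppose that every active state has $\rho(s)\ge\Delta$ and $|Q^*(s,0)-Q^*(s,1)|\ge\Delta$, where $Q^*$ is optimal for the average MDP. Put $\xi=\Delta^2/(16d)$. With $\alpha_g=1$ and $\eta H=c_0\xi^2/(4S\log(3T))$, \FF{} satisfies
\[
\E\big[J(\bt T)-J^*\big]=O\Big(S\Big(\frac{16d}{\Delta^2}\Big)^{d+4}\frac{\log(3T)}T\Big).
\]
\end{theorem}

\noindent\textbf{Discussion.} Consider instances of depth $O(n)$ for which $S$, $1/\Delta$ and the inverse of the target error are polynomial in $n$. Theorem~\ref{thm:upper} with $H=1$ shows that $n^{O(n)}$ trajectories per agent always suffice. The combined instance belongs to this class and needs $n^{\Omega(n)}$. Thus, knowing that the agents are fast alone, have nearly equal costs and want the same policy does not improve the order of the worst-case exponent.

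The two effects have different scopes. The proof of Proposition~\ref{prop:path} is unchanged if gradients are exact or the correction is removed. So Theorem~\ref{thm:avg}(ii) also holds in those cases, and it holds for arbitrarily large $N$. Theorem~\ref{thm:debias} is due to the correction alone. In its range of $\eta$, reaching a small constant expected error in $T$ rounds requires $\eta H=O(\log(3T))$.

Our bounds are compatible with the stationary-point guarantee of~\cite{zhu}, since a softmax gradient can be tiny at a poor policy. They concern unregularized softmax gradients, and do not apply to natural policy gradient methods such as~\cite{yang}. We have not optimized the polynomial factors, so the separation is an asymptotic one.

\section{Analysis}
We now prove the four theorems. We use the following elementary facts about a logit $u$ and its probability $p$:
\begin{equation}\label{eq:facts}
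\min\{p,1-p\}\le\frac2{|Z(u)|},\qquad p\le\frac12+\frac{\max\{Z(u),0\}}{16},\qquad \Psi(u)\le1+\log(1+|Z(u)|).
\end{equation}
They hold because $Z$ is odd and $\max\{4u,e^u-1\}\le Z(u)\le2e^u$ for $u\ge0$. We abbreviate $Z(\theta_s(\tau))$ to $Z_s(\tau)$.

On a $\xi$-path, call an active state \emph{settled from $T_0$} if its suboptimal action has probability at most $1/(\xi\tau)$ for all $\tau\in[T_0,\tau_*]$. A policy that errs with probability at most $q$ at every active state can be coupled to follow the optimal policy except with probability $dq$. Since also $\cE\le1$, we obtain
\begin{equation}\label{eq:settled}
\text{all active states are settled from }T_0\ge d/\xi\quad\Longrightarrow\quad\cE(\theta(\tau))\le T_0/\tau\ \text{ for }0<\tau\le\tau_*.
\end{equation}
When the agents share their optimal policy, \eqref{eq:settled} also applies to a path of any one agent's MDP. It then applies to the mean of several such paths too, because $p_s$ is monotone in $\theta_s$.

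\textbf{Sketch of proof.} Proposition~\ref{prop:path} reduces all statements about small steps to deterministic statements about $\xi$-paths. The first of these says that a persistent force wins once it has had time to cancel the past.

\begin{lemma}\label{lem:settle}
The following hold on any $\xi$-path.
\begin{enumerate}
\item[(a)] If action $1$ is optimal at $s$ and $F_s\ge8\xi$ from a time $T_0\ge1$ onward, then $s$ is settled from $T_0/\xi$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:upper}, and with its value of $\xi$, every active state is settled from $\xi^{-d-2}$.
\end{enumerate}
\end{lemma}

Part (b) loses a polynomial factor at every level. The next two lemmas show that this loss really occurs for the average chain, and does not occur for any agent's own chain.

\begin{lemma}\label{lem:slow}
Let $\xi=n^{-18}$. Every $\xi$-path of the average chain MDP on $[0,n^{n+13}]$ has $\cE(\theta(\tau))\ge1/400$ for all $\tau\le n^{n/2}$.
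\end{lemma}

\begin{lemma}\label{lem:fast}
Let $\xi=n^{-18}$. On every $\xi$-path of an agent's chain MDP $\mathcal M_i$, all active states are settled from $\xi^{-5}=n^{90}$.
\end{lemma}

For long rounds we argue directly. The first round can push a logit far in the wrong direction, and a very negative logit hardly moves afterwards. In the next two lemmas, $N=2$ and $\alpha_g=1$.

\begin{lemma}\label{lem:overshoot}
On the two-step instance, let $\eta\le c/\log(3H)$ for a small universal $c$. Then $\bt1_{s_1}\le1-\eta H/2500$ with probability at least $1/128$.
\end{lemma}

\begin{lemma}\label{lem:freeze}
Suppose that at some step both agents' logits at an active state $s$ are at most $-\Lambda$. Suppose also that the anchors of the current round either have not been drawn or vanish in coordinate $s$. Then, with conditional probability at least $1-33\eta HTe^{-\Lambda}$, all later logits at $s$ are at most $1-\Lambda$ for $T$ rounds, counting the current one.
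\end{lemma}

We prove the lemmas in order.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:settle}}]
For $\tau\ge T_0/\xi$, \eqref{eq:path} gives $Z_s(\tau)\ge8\xi(\tau-T_0)-T_0-2\xi\tau\ge4\xi\tau$. Part (a) follows from~\eqref{eq:facts}. Since $Z$ is odd, the same statement holds with the actions exchanged and $F_s\le-8\xi$.

For (b), suppose that all active states that can follow $s$ are settled from some $T_0\ge\xi^{-2}$. After time $T_0$, both $Q$-values at $s$ exceed their optimal values by at most $d\xi\le\Delta/2$. The force at $s$ then points to the optimal action and has size at least $\Delta^2/2\ge8\xi$. By (a), $s$ is settled from $T_0/\xi$. Backward induction over the $d$ levels, starting with $T_0=\xi^{-2}$, proves the claim.
\end{proof}

For the chain, write $V_k=V(x_k)$ and $u_k=\gamma V_{k-1}$. The Bellman equations read
\begin{equation}\label{eq:bellman}
\begin{gathered}
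V_k=(1-p_{x_k})g_k+p_{x_k}u_k,\qquad G_{x_k}=g_k-u_k,\\
G_{y_k}=b_k+\gamma V_k-u_k=b_k-(1-\gamma)g_k+(1-\gamma p_{x_k})G_{x_k}.
\end{gathered}
\end{equation}
For agent $i$ they hold with $g_{i,k}$ and $b_{i,k}$. The visitation weights are $D_{y_k}=m$ and
\begin{equation}\label{eq:occ}
D_{x_k}=\gamma m(1-p_{y_k})+r_k,\qquad r_k=\frac1M+\gamma m\,p_{y_{k+1}}+\gamma D_{x_{k+1}}p_{x_{k+1}}\quad(k<n),\qquad r_n=\frac1M.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:slow}}]
Let $\epsilon=n^{-7}$ and $t_k=Mn^k$. We show by induction on $k=0,\dots,n$ that
\begin{equation}\label{eq:ind}
V_k\ge(1-\epsilon)g_k\quad\text{on }[0,t_k].
\end{equation}

\textbf{Step 1: the timers are slow.} A timer has $D_s\le2/M$ and $G_s=1/2$. For $\tau\le M$, \eqref{eq:path} gives $Z_s\le2$, so $p_s\le5/8$. Hence $V_0\ge3\gamma/16\ge g_0$, which proves~\eqref{eq:ind} for $k=0$.

\textbf{Step 2: a waiting stage learns the wrong actions.} Let $k\ge1$, and suppose that $V_{k-1}\ge(1-\epsilon)g_{k-1}$ on an interval $[0,\tau')$. We claim that
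\begin{equation}\label{eq:closed}
\gamma m(1-p_{y_k})\ge m/3\ \text{ on }[0,\tau'),\qquad p_{x_k},\,p_{y_k}\le\epsilon\ \text{ on }[M,\tau').
\end{equation}
All bounds in this step refer to times $\tau<\tau'$. Since $\gamma g_{k-1}\ge(1+4\delta)g_k$, we have $G_{x_k}\le-3\delta g_k$. Thus $F_{x_k}\le-3\delta g_k/M\le-\xi$, which gives $Z_{x_k}\le\xi$ and $p_{x_k}\le1/2+\xi$. It follows that $1-\gamma p_{x_k}\ge1/2$, so~\eqref{eq:bellman} yields $G_{y_k}\le-\delta g_k/2$. Therefore
\[
Z_{y_k}(\tau)\le\xi(1+\tau)-m\delta g_k\tau/2\le\xi-\Omega(n^{-5})\tau.
\]
In particular $p_{y_k}\le1/2+\xi$, which gives the first part of~\eqref{eq:closed}. By~\eqref{eq:occ} we now have $D_{x_k}\ge m/3$, so $Z_{x_k}$ also obeys the displayed bound. For $\tau\ge M$, both are at most $-\Omega(n^8)$, and~\eqref{eq:facts} gives the second part.

\textbf{Step 3: the gate recovers much later.} Assume~\eqref{eq:ind} for $k-1$. On $[0,t_{k-1}]$ we then have $u_k\ge g_k$, and hence $V_k\ge g_k$. Suppose that~\eqref{eq:ind} fails for $k$, and let $\tau\in(t_{k-1},t_k]$ be the first time it does. We bound the contributions to $\int_0^\tau F_{x_k}$ of the two terms in~\eqref{eq:occ}.

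If $k<n$, Step 2 applies to stage $k+1$ on $[0,\tau)$. Thus $r_k\le3\epsilon$ on $[M,\tau)$, and this is also true for $k=n$. Since $G_{x_k}\le0$ on $[0,M]$ and $G_{x_k}\le1$ always,
\[
\int_0^\tau r_kG_{x_k}\le3\epsilon\tau.
\]
For the other term, we compare the gate with its valve. On $[0,\tau)$,
\[
G_{y_k}\ge b_k+\gamma(1-\epsilon)g_k-u_k\ge G_{x_k}+\delta g_k/2.
\]
Using the first part of~\eqref{eq:closed} on $[0,t_{k-1})$, we obtain
\[
\int_0^\tau\gamma m(1-p_{y_k})G_{x_k}\le\gamma\int_0^\tau(1-p_{y_k})F_{y_k}-\frac{m\delta g_k}6\,t_{k-1}.
\]
The integral on the right is the one tracked by $\Psi$. By~\eqref{eq:path}, \eqref{eq:facts} and $|Z_{y_k}(\tau)|\le3\tau$, it is at most $1+\log(1+3\tau)+2\xi\tau$. This is at most $\epsilon\tau$, because $\tau\ge M$. Adding the two contributions and the error in~\eqref{eq:path} gives
\[
Z_{x_k}(\tau)\le5\epsilon\tau-\frac{m\delta g_k}6\,t_{k-1}\le\big(5n^{-6}-\Omega(n^{-5})\big)t_{k-1}\le-\Omega(n^8).
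\]
Hence $p_{x_k}(\tau)\le\epsilon$ and $V_k(\tau)\ge(1-\epsilon)g_k$. This contradiction proves~\eqref{eq:ind}.

Finally, let $\tau\le n^{n/2}$. For every $k\ge n/2$ we have $\tau\le t_{k-1}$, so $u_k\ge g_k$ and $V_k\ge g_k$. Both $Q$-values at $y_k$ are then at least $g_k\ge1/25$. Since $J^*=0$, we conclude that $\cE\ge(n/2)m/25=1/400$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fast}}]
All values and forces here are those of $\mathcal M_i$. The force at a timer is at least $1/(32M)\ge8\xi$. By Lemma~\ref{lem:settle}(a), the timers are settled from $\xi^{-1}$, so $V_0\le\xi\le1/8$ after time $\xi^{-2}$. Define
\[
h_k=\gamma^{-k}g_{i,k}=\frac18-\Big(\frac12+\chi_i\Big)\delta k,\qquad0\le k\le n.
\]
By~\eqref{eq:bellman}, $\gamma^{-k}u_k$ is a convex combination of $V_0,h_1,\dots,h_{k-1}$. After time $\xi^{-2}$, therefore,
\begin{equation}\label{eq:gain}
G_{x_k}\ge\gamma^k\Big(h_k-\max_{0\le j<k}h_j\Big).
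\end{equation}
We also note that, at any time after $\xi^{-2}$ from which $x_1,\dots,x_{k-1}$ are settled, $u_k\le(n+1)\xi$.

\textbf{Case 1: $\chi_i\le-1$.} The sequence $h_k$ increases by at least $\delta/2$ at each step. By~\eqref{eq:gain}, $F_{x_k}\ge\gamma^k\delta/(2M)\ge8\xi$ after time $\xi^{-2}$. All gates are thus settled from $\xi^{-3}$. From then on, $F_{y_k}\ge m(b_{i,k}-(n+1)\xi)\ge8\xi$, so all valves are settled from $\xi^{-4}$.

\textbf{Case 2: $\chi_i\ge1$.} After time $\xi^{-2}$, \eqref{eq:gain} gives $G_{x_k}\ge-3n^{-3}$, and so $F_{x_k}\ge-3n^{-3}$. Since $g_{i,k}\le g_k$, we have $b_{i,k}-(1-\gamma)g_{i,k}\ge4n^{-3}$. Hence~\eqref{eq:bellman} gives $G_{y_k}\ge n^{-3}$, and all valves are settled from $\xi^{-3}$. From then on, \eqref{eq:occ} gives $D_{x_k}\ge m/2$ for $k<n$.

Let $\tau_k=\xi^{-3}(1+1/n)^k$. We show by induction that $x_k$ is settled from $\tau_k$ for $1\le k<n$. After $\tau_{k-1}$ the earlier gates are settled, so $G_{x_k}\ge1/30$ and $F_{x_k}\ge m/60$. For $\tau\ge\tau_k$ we have $\tau-\tau_{k-1}\ge\tau/(n+1)$. Consequently,
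\[
Z_{x_k}(\tau)\ge\frac{m\tau}{60(n+1)}-3n^{-3}\tau-\xi^{-2}-2\xi\tau\ge2\xi\tau,
\]
because the first term is $\Omega(n^{-2})\tau$ and $\xi^{-2}\le\xi\tau$. By~\eqref{eq:facts}, this completes the induction. After time $3\xi^{-3}\ge\tau_{n-1}$, the last gate has force at least $1/(30M)\ge8\xi$. It is settled from $3\xi^{-4}\le\xi^{-5}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:overshoot}}]
With probability $1/64$, the first anchor trajectory of agent 1 starts at $s_2$ and plays $0$, while that of agent 2 starts at $s_1$ and plays $0$. Condition on this event. In the coordinates $(s_1,s_2)$, the anchors are $(0,-1/2)$ and $(-g/2,0)$. At every local step, the correction therefore adds $\eta(g/4,-1/4)$ to the parameter of agent 1, and the opposite vector to that of agent 2. The forces are
\[
F_{s_1}=\tfrac14\big(g-\gamma(1-p_{s_2})\big),\qquad F_{s_2}=D_{s_2}\le\tfrac12.
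\]

Split each local increment into its conditional mean and a noise term, which has absolute value at most $2\eta$. By the Azuma--Hoeffding inequality, the noise of one coordinate of one agent, summed over $k$ given consecutive steps, exceeds $1/2+\eta k/1000$ with probability at most
\[
\exp\Big(-\frac{(1/2+\eta k/1000)^2}{8k\eta^2}\Big)\le e^{-1/(4000\eta)}.
\]
There are at most $4H^2$ such sums. If $c$ is small, then with probability at least $1/2$ none exceeds its threshold. We work on this event.

Suppose that a coordinate has mean increment at most $-\eta/1000$ whenever it lies in $(0,1]$. Then it never exceeds $1$. Indeed, each excursion above $0$ starts at a value at most $2\eta\le1/2$, and the noise bound lets it gain at most another $1/2$.

For agent 1, the mean increment at $s_2$ is always at most $\eta(1/8-1/4)$. So this logit stays at most $1$, and $1-p_{s_2}\ge1/4$. Since $w\ge1/6$ on $(0,1]$, the mean increment of agent 1 at $s_1$ in that range is at most
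\[
\eta\Big(\frac g4+\frac1{24}\Big(g-\frac18\Big)\Big)<-\frac\eta{1000}.
\]
Agent 1 thus ends the round with a logit at most $1$ at $s_1$.

For agent 2, the mean increment at $s_1$ is always at most $\eta(g/16-g/4)=-3\eta/1600$. Its final logit is therefore at most $1/2-7\eta H/8000$. Averaging the two logits proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:freeze}}]
At most $2HT$ local steps remain, and each uses the three gradient terms in~\eqref{eq:alg}. Let $A$ be $\eta$ times the sum of the absolute values of their $s$-coordinates, where a term is counted only if it was sampled at a parameter with $\theta_s\le1-\Lambda$. By~\eqref{eq:moments},
\[
\E A\le6\eta HT\cdot2e^{1-\Lambda}\le33\eta HTe^{-\Lambda}.
\]
If $A\le1$, induction over the steps shows that every nonzero term is counted, and that every later local or server logit at $s$ is at most $A-\Lambda$. Markov's inequality finishes the proof.
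\end{proof}

\textbf{Proof of Theorem~\ref{thm:avg}.} Take $\xi=n^{-18}$. Since $S\le2n^{13}$, Proposition~\ref{prop:path} applies whenever $\eta H\le n^{-37}$. With $\tau_*=n^{n+13}$, its failure probability is $e^{-\Omega(n)}$, and Lemma~\ref{lem:slow} gives (ii).

For (i), apply the proposition to a single agent, with any $\eta\le n^{-37}/\log(3B)$ and $\tau_*=\eta B$. The failure probability is at most $8SB(3B)^{-c_0n}\le1/B$. Lemma~\ref{lem:fast} and~\eqref{eq:settled} give
\begin{equation}\label{eq:alone}
\E\,\cE\le\frac{n^{90}}{\eta B}+\frac1B,
\end{equation}
which implies (i). For one-shot averaging of two agents, the same bound holds with $2/B$ in place of $1/B$.\qed

\medskip
\textbf{Proof of Theorem~\ref{thm:debias}.} Lemma~\ref{lem:settle}(b) applies with $d=2$ and $\Delta=1/100$, so $\xi$ is a constant. For a single agent taking $H$ steps, the failure probability in Proposition~\ref{prop:path} is at most $1/H$ if $c$ is small. Part (i) now follows from~\eqref{eq:settled}.

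For (ii), apply Lemma~\ref{lem:overshoot}, and then Lemma~\ref{lem:freeze} with $\Lambda=\eta H/2500-1$ and $T=\lfloor e^{\eta H/5000}\rfloor$. If $C$ is large, then $\Lambda\ge1$ and $33\eta HTe^{-\Lambda}\le1/2$. So, with probability at least $1/256$, the server's policy has $p_{s_1}\le1/2$ in all the stated rounds. Its error is then at least $\rho(s_1)g/2=1/800$.\qed

\medskip
\textbf{Proof of Theorem~\ref{thm:all}.} A trajectory that starts outside a component contributes zero to the gradient in that component, just as if it had started at $\bot$. The parameters of a component with cost multiplier $\lambda$ therefore have the same law as in the stand-alone instance with step-size $\lambda\eta$. The global error is the sum of the components' stand-alone errors, each multiplied by its $\lambda$.

For (i), the bound~\eqref{eq:alone} also holds for the two small components, by Proposition~\ref{prop:path}, Lemma~\ref{lem:settle}(b) and~\eqref{eq:settled}. With or without one-shot averaging, each component thus contributes at most $\lambda\big(n^{90}/(\lambda\eta B)+2/B\big)$. Summing the three contributions proves (i).

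For (ii), we distinguish three cases.

\emph{Case $\eta H\le n^6$.} The chain runs with step-size $\eta'=n^{-43}\eta$, and $\eta'H\le n^{-37}$. By Theorem~\ref{thm:avg}(ii), it contributes $\Omega(n^{-43})$ to the expected error.

\emph{Case $\eta H>n^6$ and $\eta\le n^2$.} The two-step component runs with $\eta'=n^{-4}\eta$. Since $H\le n^{n/2}$, we have $\eta'\le n^{-2}\le c/\log(3H)$. Also $\eta'H\ge n^2$, so $T\le n^{n/2}\le e^{\eta'H/5000}$. By Theorem~\ref{thm:debias}(ii), this component contributes $\Omega(n^{-4})$.

\emph{Case $\eta>n^2$.} With probability $(7/8)^2(1/16)^2$, both anchors of the first round avoid $s_3$, and each agent's first local trajectory starts at $s_3$ and plays $1$. Both logits at $s_3$ then equal $-\eta/4$. We have $33\eta HTe^{-\eta/4}\le1/2$, so Lemma~\ref{lem:freeze} gives $\bt T_{s_3}\le0$ with conditional probability at least $1/2$. In that event the error is at least $1/32$.

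In every case the expected error is at least $n^{-44}$.\qed

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}.} Apply Proposition~\ref{prop:path} with $\tau_*=\alpha T$. Its failure probability is at most $8ST(3T)^{-4S}\le1/T$. By Lemma~\ref{lem:settle}(b) and~\eqref{eq:settled}, the expected error is at most $\xi^{-d-2}/(\alpha T)+1/T$. Substituting $\alpha=\eta H$ gives the claim.\qed

\section{Conclusion}
We asked whether fast convergence of each agent can stand in for gradient domination of the average MDP, and found that it cannot. Two agents with the same dynamics, the same optimal policy and nearly the same costs can need $n^{\Theta(n)}$ trajectories under \FF{}, although polynomially many suffice for either of them alone. With short rounds the cause is the averaging of the tasks, and with long rounds it is the bias correction. We leave open whether a very small server step-size combined with long rounds, or a correction that fades as the policy saturates, can avoid both effects.

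\begin{thebibliography}{99}
\bibitem{zhu} F. Zhu, R. W. Heath Jr., and A. Mitra. Towards fast rates for federated and multi-task reinforcement learning. arXiv preprint, September 2024.

\bibitem{zeng} S. Zeng, M. A. Anwar, T. T. Doan, A. Raychowdhury, and J. Romberg. A decentralized policy gradient approach to multi-task reinforcement learning. In \emph{Uncertainty in Artificial Intelligence}, 2021.

\bibitem{labbi} S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. In \emph{AISTATS}, 2026. arXiv:2505.23459.

\bibitem{li} G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. In \emph{Conference on Learning Theory}, 2021. arXiv:2102.11270.

\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In \emph{Advances in Neural Information Processing Systems}, 2017.

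\bibitem{amid} E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{fedlin} A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{mangold} P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. In \emph{International Conference on Machine Learning}, 2025.

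\bibitem{hanneke} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50(6), 2022.

\bibitem{chung} W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem{yang} T. Yang, S. Cen, Y. Wei, Y. Chen, and Y. Chi. Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2024.
\end{thebibliography}
\end{document}
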